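# Coalescence of compact bodies under the Robbins–Monro type algorithm for generalized conic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Barczy, Nagy, Noszály and Vincze for minimizing a generalized conic function is run from all points of a compact body, with the same samples. We characterize the step sizes for which any two bodies are mapped onto the same rectangle after finitely many steps, and for all other step sizes we identify what the algorithm remembers of its starting point. For the step sizes $c/n$ we also find the limit laws of the sides of the rectangle.

## 1 Introduction

Let $\mu$ be a probability measure on a compact body $K\subset\mathbb R^2$, that is, on the closure of a non-empty bounded open set. The generalized conic function $F_{K,\mu}(x)=\int_K\|x-p\|_1\,\mu(\mathrm dp)$ was introduced for the uniform distribution by Vincze and Nagy [12], and for general $\mu$ by Barczy, Nagy, Noszály and Vincze [1]; see also the survey [13]. Its minimizers are the points whose coordinates are medians of the marginals of $\mu$. In [1] a minimizer $X^*$ is computed by the Robbins–Monro [7] recursion
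$$X_0=x_0,\qquad X_n=X_{n-1}-t_n\operatorname{sgn}(X_{n-1}-P_n).\tag{1.1}$$
Here the $P_n$ are independent with law $\mu$, the sign is taken coordinatewise with $\operatorname{sgn}0=1$, and the step sizes decrease, with $\sum t_n=\infty$ and $\sum t_n^2<\infty$.

The point $x_0\in K$ is arbitrary. We ask what becomes of the body $K$ when all its points are moved by the same samples. Write $X_n=\Phi_n(x_0)$. One step cuts the plane into four quadrants at $P_n$ and slides them over one another. Thus $\Phi_n$ is a piecewise translation, which neither contracts locally nor preserves order. Two runs can meet only if their initial difference lies in a fixed countable set.

Nevertheless, for suitable step sizes the shape, size and position of the initial body are completely lost in finite time. Let $s_n=t_1+\dots+t_n$, let $\tau_j$ be the step size at the first time when $s_n\ge j$, and let $\kappa$ be the smaller eigenvalue of the Hessian of $F_{K,\mu}$ at $X^*$. Under a mild regularity condition we prove that any two compact bodies are eventually mapped onto *the same rectangle* if and only if
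$$\sum_n t_n^2e^{\kappa s_n}=\infty\qquad\text{and}\qquad\sum_j\Big(1-\frac{\tau_{j+1}}{\tau_j}\Big)^2=\infty .\tag{1.2}$$
Otherwise every body contains two squares whose images are disjoint forever. Condition (1.2) holds for $t_n=c/n$ exactly when $c\kappa\ge1$. It holds for $t_n=(\log n)/n$, but fails for $(\log n)^{1+\varepsilon}/n$ and for $n^{-\gamma}$, $1/2<\gamma<1$.

Most results on (1.1) concern a single run. We mention asymptotic normality (Sacks [9]), tail bounds (Chen et al. [3]), bias expansions (Li et al. [6]) and the constant step case (Wei et al. [15]). The general bounds of Bassily et al. [2] for the distance between two runs of a stochastic subgradient method contain the term $(\sum_{k\le n}t_k^2)^{1/2}$, so they do not tend to $0$.

The closest earlier work comes from dynamical systems. Gorodetski and Kleptsyn [4] gave an integral criterion for the time-averaged synchronization of two points under random double rotations of the circle. Volk [14] showed that, for certain random double rotations, the measure of the image of the circle tends to $0$. In those models the translation lengths do not decay, whereas (1.2) is a condition on their decay. To our knowledge, neither the coalescence of sets under (1.1) nor the limit theorems below have been obtained before.

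Section 2 describes the images of intervals and collects the tools. In Section 3 we prove the criterion (1.2), see Theorem 3.4. If the first series converges, the algorithm remembers a position on the scale $e^{-\kappa s_n}$, see Theorem 3.2. If the second converges, it remembers a phase: the difference of two runs, divided by $2t_n$, converges modulo $1$, see Theorem 3.3. Theorem 3.5 gives the size of the image for $t_n=c/n$.

## 2 The flow of the algorithm

By an interval we mean a set $[a,b)$ with $a<b$, unless written otherwise, and $|I|$ denotes the length of $I$. The letters $C,c_0$ denote positive constants that may change from line to line. Throughout, $(t_n)_{n\ge1}$ is positive and non-increasing, with $\sum t_n=\infty$ and $\sum t_n^2<\infty$. We assume the following conditions.

**(D.1)** The marginals of $\mu$ have densities $f_1,f_2$.

**(D.2)** There is a minimizer $X^*=(x_1^*,x_2^*)$ such that $f_i(x_i^*)>0$ and $f_i(x)=f_i(x_i^*)+O(|x-x_i^*|)$ as $x\to x_i^*$, for $i=1,2$.

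Then $X^*$ is unique, and the Hessian of $F_{K,\mu}$ at $X^*$ is diagonal with entries $\kappa_i:=2f_i(x_i^*)$. Both conditions hold for the uniform distribution on any convex body, because $f_i$ is then concave on its support.

**2.1 Definition.** Put $s_n:=t_1+\dots+t_n$, $n_j:=\min\{n:s_n\ge j\}$, $\tau_j:=t_{n_j}$, and
$$A(q):=\sum_{n\ge1}t_n^2e^{qs_n}\quad(q>0),\qquad B:=\sum_{j\ge1}\Big(1-\frac{\tau_{j+1}}{\tau_j}\Big)^2 .$$

The blocks $N_j:=\{n:j\le s_n<j+1\}$ satisfy
$$\tau_{j+1}\le t_n\le\tau_j\quad(n\in N_j),\qquad \sum_{n\in N_j}t_n\to1 .\tag{2.1}$$
In particular, $\sum t_ne^{-qs_n}<\infty$ for all $q>0$.

**2.1 Lemma.** *We have $A(q)<\infty$ if and only if $\sum t_n\min\{1,t_ne^{qs_n}\}<\infty$. In this case $t_n=O(e^{-qs_n})$ and $B=\infty$.*

**Proof.** By (2.1), both conditions are equivalent to $\sum\tau_je^{qj}<\infty$, which gives the bound on $t_n$. If $B<\infty$, then $\tau_{j+1}/\tau_j\to1$, so this series diverges. □

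The coordinates in (1.1) evolve separately. Except in statements about the plane, we fix one coordinate, drop its index, and translate so that $x^*=0$. Thus the $P_n$ are real random variables with a compactly supported density $f$ and distribution function $G$, where
$$G(0)=\tfrac12,\qquad f(x)=\tfrac\kappa2+O(|x|)\quad(x\to0).$$
We realize them as the coordinates on $\mathbb R^{\mathbb N}$, with natural filtration $(\mathcal F_n)$. Put
$$T_{t,p}(x):=x+t-2t\mathbf 1_{\{p\le x\}},\qquad T_n:=T_{t_n,P_n},$$
$$\phi_{m,n}:=T_n\circ\dots\circ T_{m+1},\qquad\phi_n:=\phi_{0,n},\qquad Y_n:=\phi_n(0).$$
The map $\phi_n$ is a right-continuous piecewise translation with finitely many pieces. We also use the maps
$$T^\pm_{t,p}(x):=\min\{x+t,\max\{p\pm t,x-t\}\}=x+t-\int_0^{2t}\mathbf 1_{\{p\le x\mp u\}}\,\mathrm du ,\tag{2.2}$$
and write $T_n^\pm:=T^\pm_{t_n,P_n}$. They are non-decreasing, and $T^-_{t,p}\le T_{t,p}\le T^+_{t,p}$. The map $T^+_{t,p}$ is constant on $[p,p+2t]$, the map $T^-_{t,p}$ is constant on $[p-2t,p]$, and elsewhere both have slope $1$. They are the proximal steps for the losses $|x-(p\pm t)|$; for proximal versions of the Robbins–Monro method see Toulis et al. [11].

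**2.2 Lemma.** *If $L:=b-a\ge2t$, then $T_{t,p}([a,b))=[T^-_{t,p}(a),T^+_{t,p}(b))$. This interval has length $L$ if $p\notin[a,b)$, and length*
$$\max\{2t,\ u,\ L-u,\ L-2t\}\qquad\text{if } p=a+u\in[a,b).$$

**Proof.** If $p\le a$ or $p\ge b$, the interval is translated by $-t$ or $t$, in agreement with (2.2). Otherwise its image is $[a+t,p+t)\cup[p-t,b-t)$. Since $a+t\le b-t$, this union is $[\min\{a+t,p-t\},\max\{p+t,b-t\})$. □

We call an interval *long at time $m$* if its length is at least $2t_{m+1}$. As the step sizes are non-increasing, its image under $\phi_{m,n}$, $n>m$, is an interval $[a_n,b_n)$ of length $L_n\ge2t_n$, and
$$a_n=T_n^-(a_{n-1}),\qquad b_n=T_n^+(b_{n-1}).$$
By independence, almost sure statements about deterministic intervals at time $m$ extend to $\mathcal F_m$-measurable ones.

We recall two standard results.

**2.1 Theorem. (Robbins and Siegmund [8])** *Let $V_n,\alpha_n,\beta_n,\gamma_n$ be non-negative adapted random variables with $\mathbb E(V_{n+1}|\mathcal F_n)\le(1+\alpha_n)V_n+\beta_n-\gamma_n$ and $\sum(\alpha_n+\beta_n)<\infty$ a.s. Then a.s. $V_n$ has a finite limit and $\sum\gamma_n<\infty$.*

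When the conditional expectations are finite, the inequality is only needed from a random index on, since finitely many defects can be added to $\beta_n$. Estimates below are understood to hold for all large $n$ in this sense.

**2.2 Theorem. (Kabanov, Liptser and Shiryaev, see [10, Chapter VII, §6])** *Let $\mathbb P,\mathbb Q$ be probability measures on $\mathbb R^{\mathbb N}$ under which the $n$-th coordinate has conditional densities $p_n,q_n$ given $\mathcal F_{n-1}$. If $\mathbb P\ll\mathbb Q$ on each $\mathcal F_n$ and $\sum_n\int(\sqrt{p_n}-\sqrt{q_n})^2<\infty$ $\mathbb P$-a.s., then $\mathbb P\ll\mathbb Q$.*

**2.3 Lemma.** *Let $m\ge0$, let $S\subset\mathbb R$ be non-empty and bounded, and put $r_n:=t_n+\sup_{x\in S}|\phi_{m,n}(x)|$.*

*(i) Almost surely $r_n\to0$ and $\sum t_{n+1}r_n^2<\infty$.*

*(ii) If $t_n=O(e^{-qs_n})$ for some $q>0$, then there is $\varepsilon>0$ such that $r_n=O(e^{-\varepsilon s_n})$ a.s. In particular, $\sum t_{n+1}r_n<\infty$ a.s.*

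**Proof.** We may assume that $S$ is a long interval. Let $y_n$ be one of the sequences $a_n,b_n$. If $f$ vanishes outside $[-M,M]$, then $y_n$ moves towards $0$ whenever $|y_n|>M+2t_1$. Hence $(y_n)$ is bounded by a constant. By (2.2),
$$\mathbb E(y_{n+1}-y_n|\mathcal F_n)=-\int_0^{2t_{n+1}}\big(G(y_n\mp u)-\tfrac12\big)\,\mathrm du .$$
On bounded sets $x(G(x)-\frac12)\ge c_0x^2$, so $y_n(G(y_n\mp u)-\frac12)\ge c_0y_n^2-Cu$. Consequently
$$\mathbb E(y_{n+1}^2|\mathcal F_n)\le(1-c_0t_{n+1})y_n^2+Ct_{n+1}^2 .$$
By Theorem 2.1, $y_n^2$ converges and $\sum t_{n+1}y_n^2<\infty$, which gives (i). For (ii), apply the same theorem to $e^{2\varepsilon s_n}y_n^2$ with $2\varepsilon<\min\{c_0,q\}$. □

For $L\ge 2t$ we have $\int_0^L\min\{L-2t,L-u,u,2t\}\,\mathrm du=2t(L-2t)$. Thus Lemmas 2.2 and 2.3 give, for a long interval,
$$\mathbb E(L_{n+1}|\mathcal F_n)=L_n-\kappa t_{n+1}(L_n-2t_{n+1})(1+O(r_n)).\tag{2.3}$$

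The next lemma lets us treat $f$ as exactly constant on a moving interval. Fix $m_0$ such that $s_{m_0}\ge1$, $\kappa t_{m_0}\le\frac12$, and $\int_Jf\le\frac12$ for all intervals $J$ with $|J|\le2t_{m_0}$.

**2.4 Lemma.** *Let $r_n$ be as in Lemma 2.3, with $m=0$. For $n>m_0$ let $J_n\subset[-3r_{n-1},3r_{n-1}]$ be an $\mathcal F_{n-1}$-measurable, possibly empty, interval with $|J_n|\le2t_n$. Then there is a probability measure $\mathbb Q$ with $\mathbb P\ll\mathbb Q$ under which, for all $n>m_0$, the conditional density of $P_n$ given $\mathcal F_{n-1}$ equals $\kappa/2$ on $J_n$.*

**Proof.** Define $\mathbb Q$ by conditional densities $q_n$. For $n\le m_0$ let $q_n=f$. For $n>m_0$ let $q_n=\kappa/2$ on $J_n$ and $q_n=k_nf$ elsewhere, where $k_n=(1-\kappa|J_n|/2)/(1-\int_{J_n}f)$. Then $q_n>0$ wherever $f>0$. Under $\mathbb P$ we have $k_n=1+O(t_nr_{n-1})$, and hence $\int(\sqrt f-\sqrt{q_n})^2=O(t_nr_{n-1}^2)$. Apply Lemma 2.3(i) and Theorem 2.2. □

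Our lower bounds for the size of an image rest on the following inequality.

**2.5 Lemma.** *For $d>0$ and $\Delta\ge0$,*
$$\int_0^d\Big(\frac1{\max\{d-\Delta,\,u,\,d-u\}}-\frac1d\Big)\,\mathrm du\le\frac\Delta d .$$

**Proof.** If $r:=\Delta/d\le\frac12$, the integral equals
$$-2\log(1-r)-\frac r{1-r}=\sum_{k\ge1}\Big(\frac2k-1\Big)r^k\le r .$$
For $r>\frac12$ it has the same value as for $r=\frac12$. □

## 3 Images of compact bodies under the flow

### 3.1 Almost sure coalescence of $(\phi_n(S))_{n\ge0}$

Coalescence has two stages, one for each series in (1.2). First the image of a short interval must come to contain a long one. Then long intervals must merge.

For the first stage we use the classical fact that a translation map with two branches acts as a rotation of a circle, see Volk [14, Section 2]. In our case the circle shrinks with the step size.

**3.1 Proposition.** *Let $I$ be an interval.*

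*(i) Almost surely there is $\varepsilon>0$ such that, for infinitely many $n$, the image of $\phi_n(I)/(2t_n)$ in $\mathbb R/\mathbb Z$ contains an arc of length $\varepsilon$.*

*(ii) If $B=\infty$, then a.s. $\phi_n(I)$ contains an interval of length $2t_n$ for some $n$.*

**Proof.** At each time $n\ge m_0$ we construct an interval of length $2t_n$, called the window, and a non-empty set $H\subset\phi_n(I)$. The set $H$ is the disjoint union of an initial and a final segment of the window, one of which may be empty. When the ends of the window are glued together, $H$ is an arc of the resulting circle.

At time $m_0$ let $H$ be the image of an initial part of $I$ on which $\phi_{m_0}$ is a translation, of length at most $2t_{m_0}$. Let the window have the same left endpoint as $H$.

Before step $n$, shorten the window to an interval $J_n$ of length $2t_n$, cutting at the end that carries the *shorter* segment (the right end in case of a tie). Replace $H$ by $H\cap J_n$. If $P_n\notin J_n$, then $T_n$ translates $J_n$ and $H$, and we take their images as the new window and arc.

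If $P_n\in J_n$, we call $n$ a hit. Then $T_n$ maps $J_n$ bijectively onto $[P_n-t_n,P_n+t_n)$. It is an isometry of the corresponding circles, taking $P_n$ to the new gluing point. Again we take the images as the new window and arc. There are two cases.

- If $P_n\in H$ lies at distance $u$ along the arc from its beginning, the new segments have lengths $u$ and $|H|-u$.
- If $P_n\notin H$, the new arc is an interval. We slide the window so that this interval becomes its initial segment, and we put $u=0$.

Let $\sigma_1<\sigma_2<\cdots$ be the hits, and let $d_j,u_j$ be the values of $|H|,u$ at time $\sigma_j$. Put
$$\ell_j:=2t_{\sigma_j},\qquad\Delta_j:=\ell_j-\ell_{j+1},\qquad\delta_j:=\Delta_j/\ell_j .\tag{3.1}$$
Between $\sigma_j$ and $\sigma_{j+1}$ a total length $\Delta_j$ is cut from one end of the window. Hence
$$d_{j+1}=\min\big\{\ell_{j+1},\ \max\{d_j-\Delta_j,\,u_j,\,d_j-u_j\}\big\}.\tag{3.2}$$

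The window always meets $\phi_n(I)$, so Lemma 2.4 applies, and it is enough to argue under $\mathbb Q$. Given $\mathcal F_{n-1}$, step $n$ is a hit with the deterministic probability $\kappa t_n$, and the position of a hit is uniform on the circle. Thus the hits occur independently, and there are infinitely many of them.

Let $\ell_j\omega_j$ be the position of the $j$-th hit on the circle, measured from the beginning of the arc. Conditionally on $\mathcal F_{m_0}$ and on the whole sequence $(\sigma_j)$, the $\omega_j$ are independent and uniform on $[0,1)$. We work under this conditional law. Then $d_j$ is a function of $\omega_1,\dots,\omega_{j-1}$, and $u_j=\ell_j\omega_j\mathbf 1_{\{\ell_j\omega_j<d_j\}}$.

Put $R_j:=(\ell_j/d_j)\mathbf 1_{\{d_j<\ell_j\}}$. By (3.2), $R_j=0$ implies $R_{j+1}=0$. If $R_j\ne0$, Lemma 2.5 gives
$$\mathbb E(R_{j+1}|\omega_1,\dots,\omega_{j-1})\le\ell_{j+1}\Big(\frac1{d_j}+\frac{\Delta_j}{\ell_jd_j}\Big)=(1-\delta_j^2)R_j .$$
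So $(R_j)$ is a non-negative supermartingale and is a.s. bounded. Therefore $\inf_jd_j/\ell_j>0$, which proves (i). Since $R_j$ is either $0$ or larger than $1$, the conditional probability of $d_j<\ell_j$ is at most $R_1\prod_{i<j}(1-\delta_i^2)$.

For (ii) it remains to show that $B=\infty$ implies $\sum\delta_j^2=\infty$ $\mathbb Q$-a.s. Let $E_i$ be the event that $N_{i-1}$ and $N_{i+1}$ both contain hits while $N_i$ does not. By (2.1), $\mathbb Q(E_i)\to e^{-\kappa}(1-e^{-\kappa})^2>0$. On $E_i$ there is a $j$ with $\sigma_j\in N_{i-1}$ and $\sigma_{j+1}\in N_{i+1}$, so that $\delta_j\ge1-\tau_{i+1}/\tau_i$. Different $i$ give different $j$, whence
$$\sum_j\delta_j^2\ge\sum_i\Big(1-\frac{\tau_{i+1}}{\tau_i}\Big)^2\mathbf 1_{E_i}.$$
Along some residue class modulo $3$, the terms on the right are independent, bounded by $1$, and have a divergent sum of expectations. Their sum is therefore a.s. infinite. □

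In the second stage the gap between two endpoints behaves like a branching process in a varying environment. The condition $A(\kappa)=\infty$ is the analogue of the extinction criterion for such processes, see Kersting [5]. We give a direct proof.

**3.2 Proposition.** *If $A(\kappa)=\infty$, then two intervals that are long at time $m$ have a.s. the same image under $\phi_{m,n}$ for all large $n$.*

**Proof.** We treat the right endpoints $b_n\le b_n'$. For the left endpoints, replace $[p,p+2t]$ by $[p-2t,p]$ throughout. Let $r_n$ correspond to the union of the two intervals, and put $g_n:=b_n'-b_n$. By (2.2),
$$g_{n+1}=g_n-\xi_{n+1},\qquad\xi_{n+1}:=\big|[b_n,b_n']\cap[P_{n+1},P_{n+1}+2t_{n+1}]\big| .$$
Put $\rho_{n+1}:=\mathbb E(\xi_{n+1}|\mathcal F_n)/g_n$ and $v_{n+1}:=\mathbb E(\xi_{n+1}^2|\mathcal F_n)/g_n^2$, both being $0$ if $g_n=0$. Let
$$\Lambda_n:=\sum_{m<k\le n}\rho_k,\qquad V_n:=(g_ne^{\Lambda_n})^{1/2}.$$
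From $\sqrt{1-y}\le1-y/2-y^2/8$ on $[0,1]$ we obtain
$$\mathbb E(V_{n+1}|\mathcal F_n)\le V_ne^{\rho_{n+1}/2}\Big(1-\frac{\rho_{n+1}}2-\frac{v_{n+1}}8\Big)\le V_n-\frac{V_nv_{n+1}}8 .$$
By Theorem 2.1, $\sup V_n<\infty$ and $\sum V_nv_{n+1}<\infty$ a.s.

Let $\Omega'$ be the event that $g_n>0$ for all $n$, and let $n$ be large. If $g_n\ge t_{n+1}$, then $\xi_{n+1}\ge t_{n+1}$ whenever $P_{n+1}+t_{n+1}\in[b_n,b_n']$. Hence $v_{n+1}\ge c_0t_{n+1}^2/g_n$, that is,
$$V_nv_{n+1}\ge c_0\,t_{n+1}^2e^{\Lambda_n}/V_n .$$
If $0<g_n<t_{n+1}$, then $g_{n+1}=0$ whenever $P_{n+1}\in[b_n'-2t_{n+1},b_n]$, which has conditional probability at least $c_0t_{n+1}$. By the conditional Borel–Cantelli lemma, $\sum t_{n+1}\mathbf 1_{\{g_n<t_{n+1}\}}<\infty$ a.s. on $\Omega'$. Combining the two cases,
$$\sum_nt_{n+1}\min\{1,t_{n+1}e^{\Lambda_n}\}<\infty\qquad\text{a.s. on }\Omega'.\tag{3.3}$$

Suppose that $\mathbb P(\Omega')>0$. On $\Omega'$ we have
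$$\rho_{n+1}=\frac1{g_n}\int_{b_n}^{b_n'}\big(G(x)-G(x-2t_{n+1})\big)\,\mathrm dx=\kappa t_{n+1}(1+O(r_n)),$$
so $\Lambda_n/s_n\to\kappa$. By (3.3) and Lemma 2.1, $t_n=O(e^{-\kappa s_n/2})$. Lemma 2.3(ii) now improves the estimate to $\Lambda_n=\kappa s_n+O(1)$. A second use of (3.3) and Lemma 2.1 gives $A(\kappa)<\infty$, a contradiction. □

**3.1 Theorem.** *If $A(\kappa)=B=\infty$, then almost surely the following holds. For any two bounded sets $S,S'\subset\mathbb R$ with non-empty interior, $\phi_n(S)=\phi_n(S')$ for all large $n$, and this set is an interval of length at least $2t_n$.*

**Proof.** Let $M\ge t_1$ be an integer and let $I\subset[-M,M)$ have rational endpoints. By Proposition 3.1(ii), $\phi_m(I)$ contains a long interval for some $m$. By Proposition 3.2, applied at every deterministic time $m$, this interval and $\phi_m([-M,M))$ eventually have the same image. Hence all sets between $I$ and $[-M,M)$ eventually have the image $\phi_n([-M,M))$. There are only countably many pairs $(I,M)$, and the assertion follows. □

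### 3.2 Almost sure convergence of the normalized flow

We turn to the cases in which one of the series converges. By Lemma 2.1 they exclude each other. Both are handled by the next lemma.

**3.1 Lemma.** *Let $(\mathcal G_k)$ be a filtration, and let $\psi_k^-\le\psi_k^+$ be $\mathcal G_k$-measurable random non-decreasing maps of $\mathbb R$. Suppose that for each $R>0$ there are $\mathcal G_{k-1}$-measurable $\varepsilon_k\in[0,\infty]$, with $\sum_{k>m}\varepsilon_k\to0$ a.s. as $m\to\infty$, such that*
$$\big|\mathbb E(\psi_k^\pm(y)-y\,|\,\mathcal G_{k-1})\big|+\mathbb E\big((\psi_k^\pm(y)-y)^2\,|\,\mathcal G_{k-1}\big)\le\varepsilon_k$$
*for all $\mathcal G_{k-1}$-measurable $y$ with $|y|\le R$. Then a.s., for all $R,\eta>0$, there are infinitely many $m$ with the following property. Every sequence satisfying $|y_m|\le R$ and*
$$\psi_k^-(y_{k-1})\le y_k\le\psi_k^+(y_{k-1}),\qquad k>m,\tag{3.4}$$
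*has $\sup_{k\ge m}|y_k-y_m|\le2\eta$.*

**Proof.** Fix $R$ and $\eta<1$, and take the $\varepsilon_k$ belonging to $R+1$. For fixed $|y|\le R$ put $y_k^\pm:=\psi_k^\pm\circ\dots\circ\psi_{m+1}^\pm(y)$. Let $0<\alpha<\eta/2$. Stop $y_k^\pm$ when it leaves $[y-\eta,y+\eta]$, or just before $\varepsilon_{m+1}+\dots+\varepsilon_k$ exceeds $\alpha$. The drift of the stopped process and the variance of its martingale part are both at most $\alpha$. By Doob's inequality,
$$\mathbb P\Big(\sup_{k>m}|y_k^\pm-y|>\eta\Big)\le\frac{4\alpha}{\eta^2}+\mathbb P\Big(\sum_{k>m}\varepsilon_k>\alpha\Big).$$
As $\alpha$ is arbitrary, the left side tends to $0$ when $m\to\infty$.

Apply this to the points of a finite partition of $[-R,R]$ with mesh at most $\eta$. By monotonicity, with probability tending to $1$, every sequence (3.4) starting between neighbouring partition points $y'<y''$ stays in $[y'-\eta,y''+\eta]$. Events whose probabilities tend to $1$ occur infinitely often a.s. Finally, let $R$ and $\eta$ run through the rationals. □

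**3.2 Theorem.** *If $A(\kappa)<\infty$, then a.s. the functions*
$$\Psi_n(x):=e^{\kappa s_n}(\phi_n(x)-Y_n)$$
*converge, uniformly on bounded sets, to a right-continuous function $\Psi$ that is not constant on any interval.*

**Proof.** Write $e_n:=e^{\kappa s_n}$. By Lemmas 2.1 and 2.3, $e_nt_n$ is bounded and $\sum t_{n+1}r_n<\infty$. For a long interval, (2.3) gives
$$\mathbb E(e_{n+1}L_{n+1}|\mathcal F_n)\le(1+Ct_{n+1}r_n)\,e_nL_n+Ce_{n+1}t_{n+1}^2 .$$
Lemmas 2.2 and 2.5, with $d=L_n$ and $\Delta=2t_{n+1}$, give
$$\mathbb E\Big(\frac1{e_{n+1}L_{n+1}}\Big|\mathcal F_n\Big)\le\frac{1+\kappa t_{n+1}(1+Cr_n)}{e_{n+1}L_n}\le\frac{1+Ct_{n+1}r_n}{e_nL_n}.$$
By Theorem 2.1,
$$0<\lim_{n\to\infty}e_nL_n<\infty\qquad\text{a.s.}\tag{3.5}$$
In particular, the $\Psi_n$ are uniformly bounded on bounded sets.

Let $|y|\le R$ and $h:=y/e_{n-1}$, and put
$$\psi_n^\pm(y):=e_n\big(T_n^\pm(Y_{n-1}+h)-Y_n\big)=e^{\kappa t_n}y-e_n\xi^\pm,$$
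$$\xi^\pm:=\int_0^{2t_n}\big(\mathbf 1_{\{P_n\le Y_{n-1}+h\mp u\}}-\mathbf 1_{\{P_n\le Y_{n-1}\}}\big)\,\mathrm du .$$
Each sequence $(\Psi_n(x))_n$ satisfies (3.4) for these maps. When $|Y_{n-1}|+R/e_{n-1}+2t_n$ is small enough, (D.2) yields
$$\mathbb E(\xi^\pm|\mathcal F_{n-1})=\kappa t_nh+O\big(t_n|h|(|Y_{n-1}|+|h|)+t_n^2\big),$$
$$\mathbb E((\xi^\pm)^2|\mathcal F_{n-1})=O\big(t_n^2(|h|+t_n)\big).$$
Since $e^{\kappa t}(1-\kappa t)=1+O(t^2)$, we may then take
$$\varepsilon_n=C\big(t_n|Y_{n-1}|+t_n/e_n+e_nt_n^2\big),$$
which is summable. For the finitely many other $n$ we take $\varepsilon_n=\infty$. By Lemma 3.1, $(\Psi_n)$ is uniformly Cauchy on bounded sets. The limit inherits right-continuity.

By Lemma 2.1 we have $B=\infty$. So, by Proposition 3.1(ii), the image of each rational interval $I$ contains a long interval at some time. By (3.5), $\Psi$ is not constant on $I$. □

**3.3 Theorem.** *If $B<\infty$, then a.s. the functions*
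$$\Theta_n(x):=\frac{\phi_n(x)-Y_n}{2t_n}\pmod 1$$
*converge, uniformly on bounded sets, to a right-continuous function $\Theta:\mathbb R\to\mathbb R/\mathbb Z$ that is not constant on any interval.*

**Proof.** *Step 1: enclosing windows.* We define new windows and new times $\sigma_0<\sigma_1<\cdots$, keeping the notation (3.1). Start at $\sigma_0:=m_0$ with the window $[Y_{m_0},Y_{m_0}+2t_{m_0})$. Suppose that $\sigma_j$ is the last of these times before $n$, and that the window at time $n-1$ is $W=[a,a+\ell_j)$.

If $2t_n<\frac34\ell_j$, we *restart*: we put $\sigma_{j+1}:=n$ and $J_n:=\emptyset$, and take the window $[Y_n,Y_n+2t_n)$. Otherwise we put
$$J_n:=[a+\ell_j-2t_n,\ a+2t_n),\qquad\text{so that}\quad\tfrac43t_n\le|J_n|\le2t_n,$$
and distinguish two cases.

- (a) If $P_n\in J_n$, put $\sigma_{j+1}:=n$ and take the window $[P_n-t_n,P_n+t_n)$.
- (b) If $P_n$ lies to the right (left) of $J_n$, take the window $W+t_n$ (respectively $W-t_n$).

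In both cases $T_n$ maps $W$ into the new window. Measure positions from the left end of the current window. In case (b), a point either keeps its position, or moves by $2t_n$ from $[2t_n,\ell_j)$ to $[0,\ell_j-2t_n)$ or in the opposite direction. Therefore the steps strictly between $\sigma_j$ and $\sigma_{j+1}$ have the following property:

$(*)$ They fix each position in $[\Delta_j,\ell_j-\Delta_j)$ and map the rest of $[0,\ell_j)$ into itself.

The window at time $n$ contains $Y_n$ and has length at most $\frac83t_n$. So Lemma 2.4 applies, and in Steps 2 and 3 we work under $\mathbb Q$.

*Step 2: $\sum\delta_j^2<\infty$.* Given $\mathcal F_{n-1}$, the time $n$ is one of the $\sigma_j$ with probability at least $\frac23\kappa t_n$. Put $\nu_n:=\log(t_n/t_{n+1})\ge0$, so that $\delta_j\le\sum_{\sigma_j\le n<\sigma_{j+1}}\nu_n$. Two indices $k\le n$ lie in the same range $[\sigma_j,\sigma_{j+1})$ with probability at most $e^{-c_0(s_n-s_k)}$. Moreover, $\sum_{n\in N_i}\nu_n=\log(\tau_i/\tau_{i+1})$. Grouping the indices into blocks, we get
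$$\mathbb E_{\mathbb Q}\sum_j\delta_j^2\le2\sum_{m_0\le k\le n}\nu_k\nu_ne^{-c_0(s_n-s_k)}\le C\sum_i\log^2\frac{\tau_i}{\tau_{i+1}}<\infty .$$
A restart gives $\delta_j>\frac14$. Hence there is a $j_0$ such that no restart occurs after $\sigma_{j_0}$.

*Step 3: convergence on the window.* The conditional probability of case (a) depends only on $n$ and $\sigma_j$, and in that case $P_n$ is uniform on $J_n$. We condition on the whole sequence $(\sigma_j)$, which determines the restarts and $j_0$. For $j\ge j_0$ and $n=\sigma_{j+1}$, put
$$\omega_{j+1}:=\frac{P_n-a}{\ell_{j+1}},\qquad\beta_j:=\frac{\Delta_j}{\ell_{j+1}}=\frac{\delta_j}{1-\delta_j}.$$
The $\omega_{j+1}$ are then independent, and $\omega_{j+1}$ is uniform on $[\beta_j,1)$.

Follow any point of the window from time $\sigma_{j_0}$ on, and let $\ell_jz_j$ be its position at time $\sigma_j$. In case (a) the new position of a point $x$ is $x-P_n$ modulo $\ell_{j+1}$. By $(*)$, modulo $1$,
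$$z_{j+1}+\omega_{j+1}=(1+\beta_j)z_j\quad\text{if }z_j\in[\delta_j,1-\delta_j),\qquad z_{j+1}+\omega_{j+1}\in[0,\beta_j)\quad\text{otherwise}.\tag{3.6}$$

Define maps $h_j^\pm$ by $h_j^\pm(z+1)=h_j^\pm(z)+1$ and
$$h_j^-=0,\quad h_j^+=\beta_j\quad\text{on }[-\delta_j,\delta_j),\qquad h_j^\pm(z)=(1+\beta_j)z\quad\text{on }[\delta_j,1-\delta_j).$$
They are non-decreasing, because $(1+\beta_j)\delta_j=\beta_j$ and $(1+\beta_j)(1-\delta_j)=1$. Put
$$\chi_{j_0}:=0,\qquad\chi_{j+1}:=\chi_j+\omega_{j+1}-\tfrac12\beta_j,\qquad\psi_j^\pm(y):=h_j^\pm(y-\chi_j)+\chi_j-\tfrac12\beta_j .$$
By (3.6), for any $m\ge j_0$ the residues $z_{j+1}+\chi_{j+1}$, $j\ge m$, have real representatives $y_j$ that satisfy (3.4) and $y_m\in[0,1)$.

The function $h_j^\pm(z)-z-\beta_j/2$ is $1$-periodic and bounded by $2\beta_j$ in absolute value. Its integral over a period is $\pm\beta_j\delta_j$. Let $\mathcal G_j$ be generated by $\omega_{j_0+1},\dots,\omega_j$. For $j>j_0$, the conditional law of $\chi_j$ modulo $1$ given $\mathcal G_{j-1}$ is within total variation distance $\beta_{j-1}$ of the uniform law. So Lemma 3.1 applies with $\varepsilon_j=C(\beta_j^2+\beta_j\beta_{j-1})$, which is summable by Step 2. Thus $z_j+\chi_j$ converges modulo $1$, uniformly in the point followed.

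By $(*)$, the position at a time $n\in[\sigma_j,\sigma_{j+1})$, divided by $2t_n$, equals $z_j+O(\delta_j)$ modulo $1$. One of the points followed is $Y_n$, and $\chi_j$ cancels in differences. Hence $(\phi_{\sigma_{j_0},n}(x)-Y_n)/(2t_n)$ converges modulo $1$, uniformly for $x$ in the window at time $\sigma_{j_0}$. Since $\mathbb P\ll\mathbb Q$, this also holds $\mathbb P$-a.s.

*Step 4: conclusion.* By Lemma 2.1, $A(\kappa)=\infty$. Let $M\ge t_1$ be an integer. Apply Proposition 3.2, at every deterministic time $m\ge m_0$, to the window and to $\phi_m([-M,M))$. It follows that there is a time after which each run from $[-M,M)$ coincides with a run followed in Step 3. This proves uniform convergence on bounded sets, and hence right-continuity. By Proposition 3.1(i), $\Theta$ is not constant on any rational interval. □

We can now state the main result in the plane.

**3.4 Theorem.** *Suppose that (D.1) and (D.2) hold, and let $\kappa:=\min\{\kappa_1,\kappa_2\}$.*

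*(i) If $A(\kappa)=\infty$ and $B=\infty$, then a.s., for any two compact bodies $S,S'\subset\mathbb R^2$ and all large $n$, the images $\Phi_n(S)$ and $\Phi_n(S')$ are the same half-open rectangle.*

*(ii) If $A(\kappa)<\infty$ or $B<\infty$, then a.s. every compact body contains two squares $S,S'$ such that $\Phi_n(S)\cap\Phi_n(S')=\emptyset$ for all $n$.*

**Proof.** The map $\Phi_n$ is the product of its two coordinate maps. Every compact body contains a product of intervals and is contained in another one. Since $A$ is non-decreasing, Theorem 3.1 applies to both coordinates in case (i), and the assertion follows.

In case (ii), Theorem 3.2 or 3.3 applies to at least one coordinate. By non-constancy and right-continuity, every interval contains two subintervals whose images under $\Psi$, or under $\Theta$, are at a positive distance. By uniform convergence their images under $\phi_n$ are disjoint for large $n$. They are then disjoint for all $n$, because runs that have met stay together. Take a product of intervals inside the body, and in it two squares lying over such subintervals. □

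**3.1 Example.** (i) Let $t_n=c/n$. Then $t_n^2e^{\kappa s_n}\asymp n^{c\kappa-2}$ and $\tau_{j+1}/\tau_j\to e^{-1/c}$. Bodies coalesce if and only if $c\kappa\ge1$. The threshold $c=1/\kappa$ is the gain that minimizes the classical asymptotic variance $c^2/(2c\kappa-1)$ in the corresponding coordinate. It is twice the threshold for asymptotic normality at rate $n^{-1/2}$, see [9].

(ii) Let $t_n=c(\log n)^\beta/n$ for large $n$, with $\beta>0$. Then $s_n\asymp(\log n)^{1+\beta}$, so $A(\kappa)=\infty$. Moreover,
$$1-\frac{\tau_{j+1}}{\tau_j}\sim\frac1{n_j\tau_j}\asymp j^{-\beta/(1+\beta)} .$$
Bodies coalesce if and only if $\beta\le1$.

(iii) Let $t_n=cn^{-\gamma}$ with $\frac12<\gamma<1$. Then $1-\tau_{j+1}/\tau_j\asymp1/j$, so $B<\infty$ and the phase is remembered. If these step sizes are rounded down to integer powers of $2$, then $\tau_{j+1}/\tau_j\le\frac12$ infinitely often. Both series then diverge, and bodies coalesce.

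### 3.3 Limit laws for the width of $(\Phi_n(S))_{n\ge0}$

**3.5 Theorem.** *Let $t_n=c/n$, $i\in\{1,2\}$ and $\lambda:=c\kappa_i$. Let $S$ be a compact body, and let $L_n$ be the width of $\Phi_n(S)$ in the $i$-th coordinate direction.*

*(i) If $\lambda<1$, then $n^\lambda L_n$ converges a.s. to a finite positive limit.*

*(ii) If $\lambda=1$, then $nL_n/(2c\log n)$ converges in distribution to the law with density $4ze^{-2z}$, $z>0$.*

*(iii) If $\lambda>1$, then $nL_n/(2c)$ converges in distribution to the law on $[1,\infty)$ with density*
$$\pi(z)\propto(z-z_0)e^{-\theta z},\qquad z_0:=\frac{\int_0^1v^2e^{-\theta v}\,\mathrm dv}{\int_0^1ve^{-\theta v}\,\mathrm dv},$$
*where $\theta$ is the positive root of $\theta=\lambda(1-e^{-\theta})$.*

**Proof.** Part (i) follows from Theorem 3.2, since $e^{\kappa_is_n}/n^\lambda$ has a finite positive limit.

Let $\lambda\ge1$. By Theorem 3.1 we may replace the projection of $S$ by a long interval. Put $Z_n:=L_n/(2t_n)\ge1$ and
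$$\Gamma(w,u):=\min\{w,\max\{1,u,w-u,w-1\}\}.$$
By Lemma 2.2,
$$Z_{n+1}=\Gamma\Big(\big(1+\tfrac1n\big)Z_n,\ \frac{P_{n+1}-a_n}{2t_{n+1}}\Big).$$
We compare $(Z_n)$ with the Markov chain
$$\hat Z_{n+1}=\Gamma\big((1+\tfrac1n)\hat Z_n,U_{n+1}\big),$$
where the $U_n$ are independent and $U_n$ is uniform on $[0,n/\lambda]$.

For large $n$ we have $Z_n\le n/\lambda$, because $L_n\to0$. The conditional law of $Z_{n+1}$ is then within total variation distance $\int_{a_n}^{b_n}|f-\kappa_i/2|=O(L_nr_n)$ of one step of the chain from $Z_n$. By Lemma 2.3(ii), $r_n$ is bounded by a negative power of $n$, up to a random factor. By (2.3) and Theorem 2.1, $n^{1-\varepsilon}L_n$ is a.s. bounded for each $\varepsilon\in(0,1)$. So the total variation distances $\eta_n$ between the two transitions are a.s. summable.

Start the chain from $\hat Z_m=Z_m$ and couple maximally at each step. For every $\alpha>0$, the processes ever separate with probability at most $\alpha+\mathbb P(\sum_{n\ge m}\eta_n>\alpha)$. Hence the probability of separation tends to $0$ as $m\to\infty$. It therefore suffices to treat the chain started at time $m$ from a fixed point of $[1,m/\lambda]$. For this chain $1\le\hat Z_n\le n/\lambda$ for all $n\ge m$.

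For $1\le w\le(n+1)/\lambda$, the variable $\xi:=w-\Gamma(w,U_{n+1})$ lies in $[0,1]$, and
$$\mathbb E\xi=\frac{\lambda(w-1)}{n+1},\qquad\mathbb E\xi^k=\frac{\lambda(w+O(1))}{n+1}\quad(k\ge2).\tag{3.7}$$

*Proof of (ii).* Put $M_k(n):=\mathbb E\hat Z_n^k$ for $k\ge0$, and $M_{-1}:=0$. Expanding $(w-\xi)^k$ with $w=(1+\frac1n)\hat Z_n$ and $\lambda=1$, we get for $k\ge1$
$$M_k(n+1)=\big(1+O(n^{-2})\big)M_k(n)+\frac1n\Big(\frac{k(k+1)}2M_{k-1}(n)+O(M_{k-2}(n))\Big).$$
By induction on $k$, $M_k(n)\sim(k+1)!\,2^{-k}(\log n)^k$. The numbers $(k+1)!\,2^{-k}$ are the moments of the density $4ze^{-2z}$, and they determine it.

*Proof of (iii).* Since $\lambda\int_0^1e^{-\theta v}\,\mathrm dv=1$, the choice of $z_0$ gives
$$\lambda\int_0^1\pi(z+v)(z-v)\,\mathrm dv=z\pi(z),\qquad z\ge1.\tag{3.8}$$
Let $\zeta$ have density $\pi$ and be independent of $U_{n+1}$. Put $w:=(1+\frac1n)\zeta$, with density $\pi_n$, and $\zeta':=\Gamma(w,U_{n+1})$. Then
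$$\mathbb P(\zeta'>z)-\mathbb P(\zeta>z)=\mathbb P(\zeta\le z<w)-\mathbb P(\zeta'\le z<w).$$
For $z\ge1$, the last event means that $w=z+v$ with $0<v\le1$ and $v\le U_{n+1}\le z$. So for $1\le z\le n/\lambda$ the difference equals
$$\int_{nz/(n+1)}^z\pi(y)\,\mathrm dy-\frac\lambda{n+1}\int_0^1\pi_n(z+v)(z-v)\,\mathrm dv .$$
By (3.8), the terms of order $1/n$ cancel for $z\ge1+\frac1n$, leaving $O(n^{-2}e^{-c_0z})$. On $[1,1+\frac1n]$ the difference is $O(1/n)$. The range $z>n/\lambda$ contributes an exponentially small amount to its $L^1$ norm. Thus, in the Wasserstein distance,
$$W_1(\zeta',\zeta)=\int_1^\infty|\mathbb P(\zeta'>z)-\mathbb P(\zeta>z)|\,\mathrm dz=O(n^{-2}).$$

The function $\Gamma$ is non-decreasing and $1$-Lipschitz in $w$. By (3.7),
$$\mathbb E\,\Gamma\big((1+\tfrac1n)z,U_{n+1}\big)=\Big(1-\frac{\lambda-1}n\Big)z+\frac\lambda{n+1},\qquad1\le z\le\frac n\lambda .\tag{3.9}$$
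Using the same $U_{n+1}$ for two starting points, we see that one step contracts $W_1$ by the factor $1-(\lambda-1)/n$ for laws on $[1,n/\lambda]$. Truncating $\zeta$ at $n/\lambda$ causes an exponentially small error. Therefore
$$W_1(\hat Z_{n+1},\zeta)\le\Big(1-\frac{\lambda-1}n\Big)W_1(\hat Z_n,\zeta)+O(n^{-2}),$$
and $W_1(\hat Z_n,\zeta)\to0$. □

**3.2 Example.** The algorithm is illustrated in [1] by the uniform distribution on the unit square, with $t_n=1/n$. Here $\lambda=2$ in both coordinates. By Theorem 3.4, any disc in the square, however small, is mapped after finitely many steps onto the same rectangle as the whole square. Each side of this rectangle, multiplied by $n/2$, has the limit law of Theorem 3.5(iii), with $\theta\approx1.594$ and $z_0\approx0.570$. By (3.9), this law has mean $\lambda/(\lambda-1)=2$.
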